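# The Ising Model on the Ring: How Fast Can Mutation Alone Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the Ising model on the ring, randomized local search and the (1+1) EA need cubic time to merge two long blocks, whereas the GAs analyzed by Fischer and Wegener finish after $O(n^2)$ fitness evaluations. We ask whether this difference is caused by the operators. We consider all unary unbiased algorithms, that is, arbitrary unbiased mutations combined with arbitrary selection based on fitness values. An algorithm flipping only single bits is shown to have expected optimization time $O(n^2\log^6 n)$. It steers three block borders along the ring like an inchworm. Conversely, every unary unbiased algorithm needs $n^{13/12}/\operatorname{polylog} n$ evaluations, while a binary unbiased algorithm needs only $O(n\log^2 n)$. Hence, mutation alone matches those GAs up to logarithmic factors, and yet a second parent gives a polynomial advantage in the unbiased model. The exact exponent for mutation remains open.

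**Keywords:** Ising model, mutation vs. recombination, black-box complexity, expected optimization time

## 1 Introduction

Recombination is often justified by showing that some genetic algorithm (GA) is faster than some mutation-based evolutionary algorithm (EA). Such a comparison leaves open whether mutation is too weak or has merely been used badly.

The Ising model on the ring is a standard example. The positions of $x\in\{0,1\}^n$ form a cycle, and the fitness $f(x)$ counts the edges joining equal bits. The other edges are *borders*, and their number $b(x)=n-f(x)$ is even. The borders cut the ring into *blocks*. The optima are $0^n$ and $1^n$.

Fischer and Wegener [5] have proved the bound $O(n^3)$ for randomized local search and the (1+1) EA. It is tight when starting with two blocks of linear length, since borders perform symmetric random walks. They have also proved the bound $\Theta(n^2)$ for the Gene Invariant GA and $O(n^2)$ for a GA with fitness sharing. On trees, Sudholt [11] has obtained an exponential gap between a GA and EAs with constant population size.

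We ask for the *best possible* mutation-based algorithm on the ring, in the model of Lehre and Witt [7]. A *unary unbiased* algorithm starts with a uniformly random point $x_0$. Knowing only the fitness values seen so far, it chooses an earlier point and a *radius* $k$, flips $k$ uniformly chosen bits of this point, and evaluates the result. All unbiased mutation operators are mixtures of such steps [3, Lemma 1]. Selection may be non-elitist and may use any amount of memory, but it may not inspect the strings. To our knowledge, the best bounds for the ring in this model have been $O(n^3)$ [5] and the general lower bound $\Omega(n\log n)$ of Lehre and Sudholt [6].

It may seem that an algorithm which cannot tell left from right has to wait for the random walk. In Section 2, we show that it can build a direction of its own and finish in expected time $O(n^2\log^6 n)$. In Section 3, we prove that this is almost optimal for algorithms that start with two long blocks and only mutate points with a bounded number of blocks.

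Sections 4 and 5 treat all unary unbiased algorithms. We prove the lower bound $\tilde\Omega(n^{13/12})$, and $\tilde\Omega(n^{5/4})$ if all radii are polylogarithmic. In Section 6, we show that $O(n\log^2 n)$ evaluations suffice with two parents.

Throughout, $n$ is large, $\ell:=\lceil\ln n\rceil$, and $\tilde O$ and $\tilde\Omega$ hide powers of $\ell$. Complementing a string does not change its borders, so we may assume $k\le n/2$ in lower bounds.

## 2 The Inchworm Algorithm

Three consecutive borders with unequal distances have a front and a back. We move them by changing the two distances cyclically, an idea related to the three-sphere swimmer of Najafi and Golestanian [9]. There are two difficulties. The distances must be measured through the fitness, and all other borders keep moving.

A *walk step* flips one uniformly chosen bit. It accepts the offspring if it is better, accepts it with probability $1/2$ if it is equally good, and rejects it otherwise. Thus at most one border moves, and each border moves by one position in each direction with probability $1/(2n)$. An improvement occurs when two borders meet. In calculations, we lift the borders to the integers and let this motion continue forever.

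For $0<z<1$, a *$z$-probe* performs walk steps on a copy of a point. Before each step, a coin lets it continue with probability
$$\rho:=\bigl(1+(z+z^{-1}-2)/n\bigr)^{-1}.$$
The probe *succeeds* at its first improvement, and it *fails* if the coin stops it earlier. For $z=e^{-1/r}$, its expected length is at most $nr^2$.

Let $R:=2\ell^2$. A point with at least four blocks has *shape* $(g,h)$, $g\le h$, if two adjacent blocks have these lengths and all other blocks are longer than $R$. The following lemma is a variant of the inclusion-exclusion formula for three coalescing walks, see [2].

**Lemma 1.** *A given block length decreases by $d$ before the coin stops with probability $z^d$. The same holds for an increase by $d$. A $z$-probe from a point of shape $(g,h)$ fails with a probability within $nz^R$ of $(1-z^g)(1-z^h)$.*

*Proof.* The distance $d_t$ of two borders changes by $+1$ and by $-1$ with probability $1/n$ each. Hence, $\rho^tz^{d_t}$ is a martingale. If $\tau$ is the time at which the distance has decreased by $d$, optional stopping gives $E(\rho^\tau)=z^d$. This is the first claim, and the second follows by symmetry.

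For adjacent blocks, $g$, $h$, and $g+h$ are all distances of two borders. Therefore, $\rho^t(z^{g_t}+z^{h_t}-z^{g_t+h_t})$ is a martingale. The bracket equals 1 if $g_t=0$ or $h_t=0$. So one of the two blocks vanishes before the coin stops with probability $1-(1-z^g)(1-z^h)$. Each other block does so with probability at most $z^R$. □

The shapes $(1,\ell)$, $(2,\ell)$, and $(1,\ell+1)$ are called *targets*.

**Lemma 2.** *Let $y$ have shape $(g,h)$, where $g=1$ or $h\ge\ell/2$. One can test whether $(g,h)$ equals a given target $(g_0,h_0)$ with error probability at most $n^{-2}$ and an expected number of $O(n\ell^5)$ evaluations.*

*Proof.* A $1/2$-probe fails with probability at most $1/2+o(1)$ if $g=1$, with probability $3/4+o(1)$ if $g=2$, and with probability at least $7/8-o(1)$ otherwise. Hence, $O(\ell)$ such probes decide whether $g=g_0$.

If so, we use $z=e^{-1/\ell}$. Then $nz^R\le1/n$, and a probe fails with probability at most $3/\ell$. The failure probabilities for $h=h_0$ and for any $h\ne h_0$ differ by at least
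$$(1-z)^2z^{\ell+1}-2/n=\Omega(\ell^{-2}).$$
By Chernoff bounds, $O(\ell^4)$ probes suffice. The failure probability equals $1-\rho=\Omega(1/(n\ell^2))$ times the expected number of coin tosses. So each probe has expected length $O(n\ell)$. □

A *double probe* is an $e^{-1/R}$-probe followed, in case of success, by a second one from the improved point. Let $\varepsilon:=1/300$, and let $C$ be a large constant.

**Algorithm 1** *(One attempt to improve a point $x$ with $b\ge2$ borders)*

1. Run an $e^{-1/R}$-probe from $x$.
2. Create one-bit mutants $y$ of $x$ until one has $b+2$ borders and passes the test for $(1,\ell)$.
3. Let the target run cyclically through $(2,\ell)$, $(1,\ell+1)$, $(1,\ell)$, and repeat:
   - Produce a candidate $y'$ from $y$ by $\lfloor\varepsilon n\rfloor$ walk steps. Discard it unless $b(y')=b+2$.
   - Run a double probe from $y'$.
   - If $y'$ passes the test for the current target, set $y:=y'$ and go to the next target.

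The attempt ends when a point with fewer than $b$ borders is found, which then replaces $x$. It is aborted after $Cn^2\ell^5/b$ evaluations. The *inchworm algorithm* repeats attempts until $x$ is optimal. It stores only a constant number of points.

**Theorem 1.** *From every initial point, the inchworm algorithm finds an optimum for the Ising model on the ring after an expected number of $O(n^2\log^6 n)$ evaluations.*

*Proof.* It suffices to show that an attempt succeeds with probability $\Omega(1)$, since the sum of $n^2\ell^5/b$ over all $b$ is $O(n^2\ell^6)$. We first ignore the time limit.

If $x$ has a block of length at most $3R$, Step 1 succeeds with probability at least $e^{-3}$. Now let all blocks be longer than $3R$. We analyze an idealized run. In it, all tests are correct, and a candidate is discarded if some border has moved more than $\ell/8$ times while it was produced. The latter event has probability at most $n/\lceil\ell/8\rceil!=n^{-\omega(1)}$.

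Each mutant with $b+2$ borders in Step 2 has a shape $(1,h)$. Exactly two positions in each block of $x$ lead to $(1,\ell)$. Hence, Step 2 examines $n/(2b)$ mutants on average and selects a uniformly random block, whose expected length is $n/b$. Choose the orientation such that this block has borders $p_0<p_3$ and the new borders satisfy $p_2=p_1+1$ and $p_3=p_2+\ell$.

Call a candidate *ripe* if it has $b+2$ borders and three blocks of length at most $R$. Consider the time before the first ripe candidate. Each candidate that is not discarded satisfies
$$p_2-p_1\le2+\ell/4\qquad\text{and}\qquad 3\ell/4\le p_3-p_2\le2\ell .$$
So Lemma 2 applies, and the front and the back never change roles.

We use the potential $Z:=p_1+p_2+p_3-3p_0$ of $y$, and we set $Z:=0$ when a ripe candidate appears. Let $M$ be the number of moves made by these four borders while a candidate is produced. It is binomially distributed with parameters $\lfloor\varepsilon n\rfloor$ and $4/n$.

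If $M\le1$, only one move leads to the target. This is the left move of $p_1$, $p_2$, or $p_3$ for the target $(2,\ell)$, $(1,\ell+1)$, or $(1,\ell)$, respectively. With probability at least $\varepsilon/3$, we have $M=1$, this move is made, and the candidate is not discarded. Then $Z$ decreases by at least 1.

If $M\ge2$, then $Z$ increases by at most $3M\le3M(M-1)$, and $E(3M(M-1))\le48\varepsilon^2$. Thus the expected decrease of $Z$ per candidate is at least $\varepsilon/3-48\varepsilon^2\ge\varepsilon/6$. Initially, $E(Z)\le3n/b$. By additive drift, a ripe candidate appears after $O(n/b)$ candidates on average. In particular, the real run agrees with the idealized one up to then with probability $1-o(1)$.

Consider the double probe from the ripe candidate. With probability at least $e^{-1}-3e^{-3}>1/5$, the first probe succeeds before any of the three short blocks has grown by $3R$. The improvement merges one block with its two neighbors. Either a short block is not involved, or the three short blocks are merged. In both cases, a block of length at most $12R$ remains. The second probe then succeeds with probability at least $e^{-12}$ and yields $b-2$ borders.

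Each mutant or candidate costs $O(n\ell^5)$ evaluations on average. By Markov's inequality, the success probability remains $\Omega(1)$ under the time limit if $C$ is large enough. □

## 3 Algorithms That Keep Few Blocks

The cubic lower bounds in [5] concern a start with two long blocks. From such a start, the inchworm algorithm only mutates points with at most four borders. It is almost optimal among all algorithms of this kind.

**Theorem 2.** *Let $B\ge2$ and $0<\eta\le1/2$ be constants. Suppose that a unary unbiased algorithm is started with two blocks of length at least $\eta n$ and only mutates points with at most $B$ borders. Then its expected optimization time is $\Omega(n^2)$.*

*Proof.* If parent and offspring have at most $B$ borders, the flipped set has at most $2B$ boundary edges. There are $O(n^{2B})$ such sets. Hence, with probability $1-o(1)$, none of the first $n^2$ mutations has a radius above $2B+3$ and produces such an offspring. The line of ancestors of an optimum then contains $\Omega(n)$ mutations with radii between 1 and $2B+3$.

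Such a mutation increases the number of borders unless it flips a position at a border or two adjacent positions. This exception has probability $O(1/n)$, and it must occur among any $B$ consecutive mutations of the line. So $\Omega(n)$ exceptions are necessary. Markov's inequality proves the claim. □

## 4 What Fitness Values Reveal

The argument of Section 3 says nothing about an algorithm that works on many blocks at once. If it knew the colors of the bits it flips, $O(n\log n)$ flips would suffice. We therefore show that fitness values are almost predictable. For a related phenomenon in adaptive data analysis, see Blanc [1].

Let $1\le\kappa\le n^{2/3}$. We treat two settings together: either all radii are at most $\kappa$, or the radii are arbitrary and $\kappa=n^{2/3}$. Set
$$J:=\lfloor\sqrt{n/\kappa}\rfloor,\qquad T:=\lfloor n\sqrt J/\ell^c\rfloor .$$
The constant $c$ is chosen later, and the exponents hidden in $\tilde O$ do not depend on it. We fix the algorithm's own random choices and run it for $T$ mutations. The points form a tree with root $x_0$. Mutation $t$ flips the first positions of an independent random permutation $\pi_t$.

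The *type* $j\in\{0,1,2\}$ of a position is the number of borders incident with it. Let $N_j(x)$ count the positions of type $j$.

A mutation is *short* if its radius is at most $\kappa$, and *long* otherwise. A *move* is a single flip of a short mutation or an entire long mutation. The *answer* of a single flip is the current type of the flipped position. The answer of a long mutation is half the change in the number of borders. Together with $f(x_0)$, the answers determine all fitness values.

Let $p_e$ be the conditional probability of the observed answer of move $e$, given everything that has happened before. For a single flip, $p_e=A_e/n_e$. Here, $n_e\ge n/2$ positions are *available*, that is, not yet flipped by the current mutation, and $A_e$ of them have the observed type. Summing over the three answers gives, conditionally on the past,
$$E(1/A_e)\le6/n.\tag{1}$$

The *independent version* of a mutation of radius $k$ flips each bit independently with probability $k/n$. It flips exactly $k$ bits with probability at least $1/(n+1)$. We also use that the ring can be split into five classes such that positions in the same class have distance at least 3.

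**Lemma 3.** *With probability $1-O(n^{-5})$, the following holds for every point $x_s$ and every chain of at most $J$ successive mutations starting there. Interrupt the last mutation after any number $k'\ge0$ of flips. Then the number of available positions of type $j$ is*
$$M_j\pm O\bigl(\sqrt{M_jJ\ell}+J\ell\bigr),$$
*where $M_j$ is its expectation for the independent versions, the last radius being $k'$.*

*Proof.* Fix $s$, the indices of the mutations, and their radii. There are $n^{O(J)}$ choices, and the permutations involved are independent of $x_s$. For the independent versions, the count within each of the five classes is a sum of independent indicators. Chernoff bounds give a failure probability of $n^{-C'J}$ for any desired constant $C'$. Conditioning on the radii costs a factor of at most $(n+1)^J$. □

The numbers $M_j$ are determined by the radii and the three *type counts* $N_j(x_s)$. Their sum is $n-k'$.

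For long mutations we need a local limit theorem. Let $s_i=-1$ if $\{i,i+1\}$ is a border of the parent, and $s_i=1$ otherwise. Then $d_i:=(s_{i-1}+s_i)/2$ equals 1 minus the type of $i$. The average of the $d_i$ is $\bar d=1-2b/n$. For radius $k$, define
$$p:=k/n,\qquad u:=p(1-p),\qquad V:=\sum_i(d_i-\bar d)^2,$$
$$\mu:=un\bar d,\qquad\sigma^2:=u(1-2p)^2V+nu^2 .$$

**Lemma 4.** *If $n^{2/3}<k\le n/2$, the answer is within total variation distance $O(\ell^4\sqrt n/k)$ of a normal variable with mean $\mu$ and variance $\sigma^2$, rounded to the nearest integer.*

*Proof.* Take the independent version, with flip indicators $\xi_i$. Let $K:=\sum\xi_i$ and $\eta_i:=\xi_i-p$. Its answer is
$$D=\sum d_i\xi_i-\sum s_i\xi_i\xi_{i+1}=\mu+(1-2p)\sum d_i\eta_i-\sum s_i\eta_i\eta_{i+1}.$$
For $\theta,\psi\in[-\pi,\pi]$, write $X:=\theta(D-\mu)+\psi(K-k)=\sum X_i$, where
$$X_i:=(\theta(1-2p)d_i+\psi)\eta_i-\theta s_i\eta_i\eta_{i+1}.$$
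The $X_i$ are centered and uncorrelated, and
$$v:=\operatorname{Var}X=\sigma^2\theta^2+nu\bigl(\psi+(1-2p)\bar d\theta\bigr)^2\ge nu^2(\theta^2+\psi^2)/3 .$$

We use the following result of Stein's method [10, Section 3]. A sum of centered variables with dependency neighborhoods of bounded size and total variance $v$ has Wasserstein distance
$$O\Bigl(\sum E|X_i|^3/v+\bigl(\sum EX_i^4/v\bigr)^{1/2}\Bigr)$$
from $N(0,v)$. Here, this is $O(|\theta|+|\psi|)$. On the ellipse $v\le\ell^2$, we obtain
$$|Ee^{\mathrm iX}-e^{-v/2}|=O(\ell\sqrt n/k).\tag{2}$$

Next, we bound $|Ee^{\mathrm iX}|$ outside the ellipse. Let $D_i\in\{-1,0,1\}$ be the change of $D$ when $\xi_i$ goes from 0 to 1. It depends only on $\xi_{i-1}$ and $\xi_{i+1}$. Let $\|\cdot\|$ denote the distance to $2\pi\mathbb Z$. Condition on all indicators outside one of the five classes, and use $|1-p+pe^{\mathrm it}|\le1-\Omega(u\|t\|^2)$. The best class gives
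$$|Ee^{\mathrm iX}|\le\exp\Bigl(-\Omega\bigl(u\sum_iE\|\theta D_i+\psi\|^2\bigr)\Bigr).$$
If $|\theta|,|\psi|\le1$, this is $e^{-\Omega(v)}$ by the Efron–Stein inequality. Otherwise, note that $D_i$ takes two consecutive values with probability at least $p/2$ each. For one of them, $\|\theta D_i+\psi\|>1/3$. This gives $e^{-\Omega(np^2)}$. In both cases, the bound is $n^{-\omega(1)}$.

The ellipse has area $\pi\ell^2/(\sigma\sqrt{nu})$, and $\Pr(K=k)=(1+O(1/k))/\sqrt{2\pi nu}$. Fourier inversion and (2) now yield, uniformly in $z$,
$$\Pr(D=z\mid K=k)=\frac{e^{-(z-\mu)^2/(2\sigma^2)}+O(\ell^3\sqrt n/k)}{\sqrt{2\pi}\,\sigma}.$$
Since $\sigma\ge k/(2\sqrt n)$, the rounded normal variable obeys the same formula. We sum over $|z-\mu|\le\sigma\ell$, where it has all but $n^{-\omega(1)}$ of its mass. □

Choose $r\in\{0,\dots,J-1\}$ uniformly at random. *Mark* $x_0$ and all points whose depth is congruent to $r$ modulo $J$. An observer sees $r$, the answers, and the type counts of the marked points, but nothing else.

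**Lemma 5.** *Before each move, the observer can name a probability distribution for its answer such that the following holds. If $q_e$ is the probability assigned to the observed answer, then $\prod_e(p_e/q_e)\le e^{\tilde O(T/J)}$ with probability $1-o(1)$.*

*Proof.* The parent of the current mutation is fewer than $J$ mutations below a marked point. So the observer can compute the numbers $M_j$ of Lemma 3. We bound the Kullback–Leibler divergence of the true distribution from the prediction, assuming the conclusion of that lemma.

For a single flip, predict type $j$ with probability $(M_j+J\ell)/(n_e+3J\ell)$. The $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is $O(J\ell/n)$. All single flips together contribute $O(T\kappa J\ell/n)=O(T\ell/J)$.

For a long mutation, $\bar d$ and $\mu$ are known. Estimate $V=\sum_jN_j(1-j-\bar d)^2$ by replacing $N_j$ with $M_j$. The error is $O(\sqrt{VJ\ell}+J\ell)$. Since $nu\ge k/2$, the relative error of $\sigma^2$ is $O(\sqrt{J\ell/k})$. Predict the resulting rounded normal distribution, mixed with weight $1/n$ with the uniform distribution on $\{-n,\dots,n\}$.

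By Lemma 4 and $J\le n^{1/6}$, the total variation error of this prediction is $\tilde O(1/J)$. All predicted probabilities are at least $n^{-3}$, and $t\ln t\le(t-1)(1+\ln t)$ for $t\ge1$. Therefore, the divergence is $\tilde O(1/J)$ as well.

Every divergence is always $O(\ell)$, so a failure of Lemma 3 contributes only $o(1)$ in expectation. Thus $Y:=\sum_e\ln(p_e/q_e)$ has expectation $\tilde O(T/J)$. Since $E(e^{-Y})\le1$, the negative part of $Y$ has expectation at most 1. Markov's inequality for the positive part finishes the proof. □

## 5 A Lower Bound for All Mutation-Based Algorithms

Once the answers are fixed, we compare the line of ancestors of an optimum with a process of independent local updates. Such a process cannot make distant parts of the ring agree on a color. The proof of this fact follows the information percolation idea of Lubetzky and Sly [8].

**Lemma 6.** *Consider a process where, in round $t$, each position of type $j$ flips independently with probability $a_{t,j}\le1/2$, and then a fixed set of positions is flipped. Let*
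$$\alpha_t:=\min_ja_{t,j},\qquad\beta_t:=\max_ja_{t,j}-\alpha_t,$$
*and let $B\ge\max\{1,\sum\beta_t\}$. Suppose that the initial string is uniformly random or that $\sum\alpha_t\ge B+1$. Then the final string is optimal with probability at most $2(3/4)^{\lfloor n/(27B)\rfloor}$.*

*Proof.* Give each position in each round an independent uniform number $U\in[0,1]$. If $U<2\alpha_t$, replace the bit by a fresh random bit. If $2\alpha_t\le U<\alpha_t+a_{t,j}$, flip it. This realizes the process.

Trace the dependencies of the final bit $i$ backwards. In round $t$, a dependency path ends with probability $2\alpha_t$. It branches to the position and its two neighbors with probability $\beta_t$, and it stays in place otherwise.

Let $L:=\lceil12B\rceil$. Some path makes $L$ sideways steps with probability at most $(2B)^L/L!<1/4$. If $\sum\alpha_t\ge B+1$, some path reaches the initial string with probability at most $\prod(1-2\alpha_t+2\beta_t)\le e^{-2}$.

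Let $E_i$ be the event that no path makes $L$ sideways steps and, unless the initial string is uniform, that no path reaches it. Then $\Pr(E_i)\ge1/2$, and $E_i$ depends only on the numbers $U$ within distance $L$ of $i$. On $E_i$, the final bit $i$ is determined by the randomness in this window.

Complementing all initial and fresh bits preserves all types and complements the final string. Hence, for each color, the event that $E_i$ occurs and bit $i$ has this color has probability at least $1/4$. These events are independent for disjoint windows, and there are at least $\lfloor n/(27B)\rfloor$ disjoint windows. □

To apply the lemma, we have to define rounds. Let $F:=T\ell^9$. Consider a downward path in the tree whose mutations have total radius at most $2F$. Each long mutation is a round by itself. The maximal sequences of single flips are cut into rounds of $J$ flips, the last of each possibly shorter. There are $O(F/J)$ rounds.

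A single flip $e$ is *exceptional* if $A_e\le6J$, or if it lies within distance 1 of one of the $J$ single flips preceding it on the path from the root. Its conditional probability of being exceptional is $O(J/n)$. So the whole tree contains $O(T/J)$ exceptional flips on average.

Consider a round of single flips starting at the string $y$. Its non-exceptional flips occur at distinct positions. If such a flip $e$ has answer $j$, its position has type $j$ in $y$, and
$$3J<A_e/2\le N_j(y)\le A_e+3J+\kappa.\tag{3}$$
Let $m_j$ be the number of these flips. We define the *rates* $a_j:=m_j/N_j(y)\le1/3$, with $a_j:=0$ if $m_j=0$. For a long mutation, $a_j:=k/n$. The *deviation* of a round with $m$ flips is $\delta:=\max_j|a_j-m/n|$.

**Lemma 7.** *With probability $1-o(1)$, there are $\tilde O(T/J)$ exceptional flips, and every such path satisfies*
$$\sum_{\text{single flips }e}1/A_e=O(F/n)\qquad\text{and}\qquad\sum_{\text{rounds}}\delta=o(F/n).$$

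*Proof.* The first claim follows from Markov's inequality. For the others, let
$$G(x):=\min\{N_0(x),N_1(x),N_2(x),n/5\}.$$
A mutation is *tiny* if its radius is below $\ell^2$. The following statements about the whole tree hold with probability $1-o(1)$.

**(a)** *The sum of $1/A_e$ over all flips of tiny mutations is at most $T\ell^3/n$.* This follows from (1).

**(b)** *The decreases of $\ln(1+G)$ caused by tiny mutations sum to at most $T\ell^7/n$.* A mutation of radius $k$ decreases $N_j$ with probability at most $3kN_j/n$, and by at most $3k$. The decrease of $\ln(1+N_j)$ is then at most $9k^2/N_j$. So the expected decrease is $O(k^3/n)$.

**(c)** *Within each short mutation, $\sum1/A_e\le3\ell$.* By (1), the exponential of this sum has expectation at most $(1+12/n)^\kappa=O(1)$.

**(d)** *Each non-tiny mutation from $x$ to $x'$ satisfies $G(x')\ge\min\{G(x)+k/20,\,n/5\}$.* The independent version changes the border pattern of the two edges at a position into each other pattern with probability $u=p(1-p)$. Therefore,
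$$E(N_j(x'))\ge(1-4u)N_j(x)+un\ge G(x)+k/10 .$$
Each position changes its type with probability at most $3k/n$. By Bernstein's inequality in the five classes, a deviation of $k/20$ has probability $e^{-\Omega(k)}=n^{-\omega(1)}$. This survives conditioning on the radius.

**(e)** *In any $h$ consecutive flips of a short mutation, the number of answers $j$ is within $O(\sqrt{h\ell})$ of the sum of their conditional probabilities.* This is Azuma's inequality with a union bound.

Now fix a path. Call a short, non-tiny mutation *rough* if its parent has $G<n/10$, and *calm* otherwise. By (d), only tiny mutations decrease $G$, each by at most $3\ell^2$. A rough mutation increases $G$ by at least $k/20$. Hence, the tiny and rough mutations on the path have total radius $O(T\ell^2)$.

A rough mutation increases $\ln(1+G)$ by $\Omega(\min\{1,k/(1+G)\})$. If $k\le G/6$, all its flips have $A_e\ge G/2$. Otherwise, we use (c). In both cases, its sum $\sum1/A_e$ is at most $O(\ell)$ times that increase. By (a) and (b), the tiny and rough mutations on the path contribute $O(T\ell^8/n)$ to $\sum1/A_e$. Calm flips have $A_e\ge n/20$ and contribute $O(F/n)$. This proves the first estimate.

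Long mutations have $\delta=0$. In any other round,
$$a_j-\frac mn=\sum_e\left(\frac{[e\text{ is non-exceptional with answer }j]}{N_j(y)}-\frac1n\right),$$
where the fraction is read as 0 if its numerator is 0. By (3), each term has absolute value at most $2/A_e+1/n$. So tiny and rough flips contribute $O(T\ell^8/n)$ over all rounds.

If a round contains a calm flip, all $N_j(y)$ are at least $n/20$. That flip has answer $j$ with conditional probability $(1+o(1))N_j(y)/n$. Exceptional calm flips cause an error of $O(1/n)$ each, which is negligible in total.

Cut the calm flips at the ends of mutations and of rounds. This gives $O(T)$ intervals. By (e), an interval of length $h$ contributes $(o(h)+O(\sqrt{h\ell}))/n$. By the Cauchy–Schwarz inequality, the total is $(o(F)+O(\sqrt{FT\ell}))/n=o(F/n)$. □

**Theorem 3.** *There is a constant $c'$ such that every unary unbiased algorithm, with probability $1-o(1)$, needs more than $n^{13/12}/\ln^{c'}n$ evaluations to find an optimum for the Ising model on the ring. If all points after $x_0$ are created with radius at most $\kappa\le n^{2/3}$, the bound improves to $n^{5/4}\kappa^{-1/4}/\ln^{c'}n$.*

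*Proof.* We show that an optimum is found within $T$ mutations with probability $o(1)$. Call a run *good* if

- the conclusions of Lemmas 5 and 7 hold,
- $\tilde O(T/J)$ points are marked, and
- every long mutation has $p_e\ge n^{-4}$.

A run is good with probability $1-o(1)$.

*Fixing the answers.* The *record* $\tau$ of a run is everything the observer sees. It determines the tree, the radii, the fitness values, and $q(\tau):=\prod q_e$. For fixed $r$ and a fixed list of type counts, the products $q(\tau)$ sum to at most 1. Hence, their sum over the records of good runs is at most $e^{\tilde O(T/J)}$.

Let $Q_\tau$ be the process that starts with a uniform string and chooses each move uniformly among those having the answer listed in $\tau$. It aborts if there is no such move. Let $w_e$ be the probability of the chosen move, so $w_e=1/A_e$ for a single flip. A run with record $\tau$ has probability $2^{-n}\prod w_e$ under $Q_\tau$. Its true probability is at most $2^{-n}\prod p_ew_e$. By Lemma 5,
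$$\Pr(\text{good and successful})\le e^{\tilde O(T/J)}\max_\tau Q_\tau(\text{good run with record }\tau),\tag{4}$$
where the maximum ranges over the records containing an optimum.

Fix such a record. Let $\gamma$ be the shortest final part of the path to the first optimum that has total radius at least $F$. If there is none, let $\gamma$ be the whole path. Its total radius is at most $2F$. Given the string at its start, a sequence of moves along $\gamma$ has probability at most $\prod_{e\in\gamma}w_e$ under $Q_\tau$. We sum this over all sequences that occur in good runs with record $\tau$.

*Making the flips independent.* The *description* of such a sequence lists the exceptional flips with their positions, and the type counts at the start of each round. There are at most $e^{\tilde O(T/J)}$ descriptions. Fix one of them. Together with $\tau$, it determines all $m_j$ and all rates.

Consider a round of single flips starting at $y$, and write $N_j=N_j(y)$. A given set of non-exceptional flips arises from at most $\prod_jm_j!$ orderings. We bound $w_e$ by 1 for exceptional flips, and by
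$$N_j^{-1}\exp\bigl((3J+\kappa)/A_e\bigr)$$
for the others, using (3). By Lemma 7 and $J(J+\kappa)\le2n$, the exponential factors multiply to at most $e^{\tilde O(T/J)}$ along $\gamma$. Moreover,
$$\frac{m_j!}{N_j^{m_j}}\le\binom{N_j}{m_j}^{-1}\le(n+1)\,a_j^{m_j}(1-a_j)^{N_j-m_j}.$$
Up to the factor $(n+1)^3$, the product over $j$ is the probability of flipping this set if the positions of type $j$ flip independently with probability $a_j$.

For a long mutation, $w_e=1/\bigl(p_e\binom nk\bigr)$. This is at most $n^4(n+1)$ times the probability of the same flips in the independent version.

There are $\tilde O(T/J)$ rounds. Hence, the sequences with our description have total probability at most $e^{\tilde O(T/J)}$ times the probability that a process as in Lemma 6 ends in an optimum. Its fixed flips are the exceptional ones.

*Applying Lemma 6.* A round with $m$ flips has $\beta\le2\delta$ and $\alpha\ge m/n-\delta$. Take $B:=F/(2n)$. By Lemma 7, $\sum\beta_t\le B$. If $\gamma$ starts at the root, its initial string is uniform. Otherwise, its total radius is at least $F$, so $\sum\alpha_t\ge(1-o(1))F/n\ge B+1$.

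Lemma 6 and (4) bound the probability of a good and successful run by
$$\exp\bigl(\tilde O(T/J)-\Omega(n^2/F)\bigr).$$
We have $T/J\le n\ell^{-c}/\sqrt J$ and $n^2/F\ge n\ell^{c-9}/\sqrt J$. For large enough $c$, the bound is $o(1)$. Finally, $n\sqrt J=\Theta(n^{5/4}\kappa^{-1/4})$, which is $\Theta(n^{13/12})$ for $\kappa=n^{2/3}$. □

## 6 The Expected Run Time with Two Parents

A *binary unbiased* algorithm may also apply operators to two earlier points. The operators must be invariant under permuting positions and exchanging bit values simultaneously in both parents and the offspring [7]. In particular, they may depend on the Hamming distance $H$ of the parents, a possibility used in [4].

**Theorem 4.** *A binary unbiased algorithm finds an optimum for the Ising model on the ring after an expected number of $O(n\log^2 n)$ evaluations.*

*Proof.* For $I\subseteq\{0,\dots,n\}$, consider the operator that returns $x$ if $H(x,y)\in I$ and a uniform string otherwise. A uniform string has fitness $f(x)$ with probability $O(n^{-1/2})$. So four applications decide whether $H(x,y)\in I$ with error probability $O(n^{-2})$.

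Besides $r_0:=x_0$, sample $r_1,\dots,r_m$ uniformly, where $m:=\lceil3\log_2n\rceil$. The *name* of position $i$ is $(r_j(i)\oplus x_0(i))_{1\le j\le m}$. With probability $1-o(1)$, all names are distinct.

Determine the distances from $x_0$ to all $r_j$ by binary search. Then make a random walk of $C'n\ln n$ one-bit flips from $x_0$. After each flip, one question per $r_j$ shows whether the distance to $r_j$ has increased or decreased. This reveals the name of the flipped position at a cost of $O(\log n)$ evaluations.

Thus the algorithm always knows, in terms of names, the vector $v\in\{-1,1\}^n$ with $v_i=1$ where the current point agrees with $x_0$. Flipping $i$ changes the fitness by
$$-v_i(s_{i-1}v_{i-1}+s_iv_{i+1}),$$
where the $s_i$ are the edge signs of $x_0$.

A hypothesis for $i$ consists of two other positions and two signs. For a wrong hypothesis, the bracket is wrong by a nonzero linear form in at most four coordinates. Consider only the flips at these coordinates and at $i$. Each successive pair of them refutes the hypothesis with conditional probability at least $1/25$. Indeed, it suffices to flip $i$, after first making the form nonzero if necessary.

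For large $C'$, all $O(n^3)$ wrong hypotheses are refuted with probability $1-o(1)$. The algorithm then knows the ring and the borders of $x_0$, and hence the vector $v$ of an optimum. It continues with random one-bit flips and keeps those that lead towards this vector. By the coupon collector bound, $O(n\log n)$ flips suffice with probability $1-o(1)$. In case of failure, it restarts. □

## Conclusions

On the ring, the gap between cubic and quadratic time does not separate mutation from recombination. One-bit flips reach the quadratic bound up to logarithmic factors, provided that selection looks at what a point can produce and not only at its fitness. The logarithmic factors are large, so this is a statement about the power of the operator rather than a practical recommendation.

A polynomial separation nevertheless exists. Two parents allow time $O(n\log^2 n)$, whereas all unary unbiased algorithms need time $\tilde\Omega(n^{13/12})$. This lower bound does not cover selection based on Hamming distances, such as fitness sharing. We conjecture that the unary unbiased complexity is $n^{2\pm o(1)}$, but we have proved a quadratic lower bound only under the assumptions of Theorem 2.
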